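# Exact Sequential Ride-Sharing Routing Needs Nearly Linear Turing-Machine Time in the Deadline, Even on One Street

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin, Deng, Sun and Chen solve demand-aware ride-sharing routing with one extra customer in $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ arithmetic operations, where $\Delta$ is the first rider's deadline and $\mathcal V$ is the node set. We study the sequential version that they leave for future work, in which the second seat is offered again after each drop-off. Their operation count carries over. Our main result is a lower bound that uses no complexity conjecture. For every $\varepsilon>0$ there is a constant $N$ such that no deterministic multitape Turing machine solves the sequential problem exactly in $\Delta^{1-\varepsilon}L^{O(1)}$ steps, where $L$ is the input length. This holds on a single two-way street with at most $N$ nodes, time-invariant demand and distance-proportional fares. It also applies to deciding whether to start by driving left or right. On such streets the decision problem is EXPTIME-complete. The bound covers both expected and guaranteed revenue. For guaranteed revenue we give a matching $\Delta L^{O(1)}$ upper bound in the same machine model.**

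## I. Introduction

A driver who is carrying one rider can earn more by choosing a route on which a second rider is likely to appear. Lin, Deng, Sun and Chen [1] formulate this as a two-stage stochastic program, called DART. They show that it is weakly NP-complete and solve it by dynamic programming in $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ operations. In their Manhattan data, the second rider's trip tends to be much shorter than the first rider's. They therefore propose *sequential* ride-sharing as future work [1, Sec. VI-B].

How far can the factor $\Delta$ be reduced? NP-hardness excludes a polynomial in $\log\Delta$ only if P $\ne$ NP, and it does not exclude $\Delta^{0.1}$. The sharp bound known for the related restricted shortest path problem assumes the Strong Exponential Time Hypothesis (SETH) [2]. That bound also needs a growing network, since the paths of a fixed network can be enumerated.

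For sequential ride-sharing, we show that neither a hypothesis nor a growing network is needed. Our contributions are as follows.

▷ In Sec. II and Sec. III, we formulate the sequential problem, S-DART. We observe that the recursion of [1] extends to it with the same operation count.

▷ In Sec. IV, we prove that for each $\varepsilon>0$, deterministic multitape Turing machines cannot solve S-DART exactly in $\Delta^{1-\varepsilon}L^{O(1)}$ steps. This holds on one street whose number of nodes depends on $\varepsilon$ but not on $\Delta$. The fares and delay tolerance may be those used in the simulations of [1]. On such streets, the decision problem is EXPTIME-complete.

▷ In Sec. V, we explain in what sense the bound is tight. We also derive a $\Delta^{1/2-\varepsilon}$ bound for deterministic random-access machines, and a tight Turing-machine bound for countdown games on a fixed graph.

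## II. System Model

### A. Network, Demand and Payment Model

We use the model of [1]. The network is a directed graph on $\mathcal V$ with positive integer travel times $\delta_{i,j}$. Let $F_{i,j}$ be the fastest travel time from $i$ to $j$. Rider-I boards at $s$ at slot $0$ and must reach $d$ by slot $\Delta=\Delta^{\max}_{s,d}$.

At node $i$ and slot $t$, a customer appears with probability $P_i(t)$ and then has destination $j\ne i$ with probability $P_{i,j}(t)$. Demands are independent across nodes and slots. The driver observes only the demand at her current node and slot. A customer from $i$ to $j$ must be delivered within $\Delta^{\max}_{i,j}\ge F_{i,j}$ slots. A ride of $\tau$ slots pays

$$U_{i,j}(\tau)=U^{\sf NRS}_{i,j}-\beta(\tau-F_{i,j}).$$

### B. Street Instances

Throughout, fix rational constants $\alpha>1$ and $c>\beta\ge0$. A *street instance* has the following form.

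- The nodes are distinct integer points on a line, and $d$ is the rightmost. Consecutive nodes are joined in both directions, with travel time equal to their distance.
- For every pair, including $(s,d)$, we have $\Delta^{\max}_{i,j}=\alpha F_{i,j}$ and $U^{\sf NRS}_{i,j}=cF_{i,j}$.
- Demand is time-invariant. A node either never has a customer, or always has one whose destination is uniform over at most two nodes.

For example, one may take $(\alpha,c,\beta)=(1.3,\,0.4,\,0.05)$, as in [1, Fig. 4].

## III. Problem Formulation

Suppose the driver is at $i\ne d$ at slot $t$ with only Rider-I on board, and meets a customer bound for $j$. As in [1], there are two ways to serve this customer, both along fastest paths.

- *Customer first.* This is allowed if $t+F_{i,j}+F_{j,d}\le\Delta$. Unlike in DART, the second seat becomes available again at $j$.
- *Rider-I first.* This is allowed if $t+F_{i,d}\le\Delta$ and $F_{i,d}+F_{d,j}\le\Delta^{\max}_{i,j}$.

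Nobody is picked up once Rider-I has been delivered. A customer is *feasible* if at least one of the two ways is allowed.

A *strict* policy follows the rule of [1] and serves every feasible customer that it meets with a free seat. When there is none, it takes an edge from whose end Rider-I can still arrive on time.

On street instances we also consider the larger class of *relaxed* policies. These may decline customers, wait, and make arbitrary detours, provided all deadlines are met. Rider-I leaves at the first visit to $d$.

Problem S-DART asks, given an instance and a rational target $R$, whether some strict policy has expected revenue at least $R$. Its *guaranteed* version asks for revenue at least $R$ with probability one. Numbers are written in binary, and $L$ is the input length. A Turing machine is always deterministic and has finitely many one-dimensional tapes.

***Theorem 1:*** Both versions of S-DART can be solved with $O(\Delta|\mathcal V|^2+|\mathcal V|^3)$ arithmetic operations, and both belong to EXPTIME. For each fixed $N$, a Turing machine solves the guaranteed version on street instances with at most $N$ nodes in $\Delta L^{O(1)}$ steps.

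*Proof:* See Appendix VIII-A. ∎

## IV. Unconditional Lower Bound

We simulate a computation of $T$ steps by a street with deadline $T^{1+\varepsilon}$, and then apply the time hierarchy theorem. Each of the three steps of the simulation must keep the number of states constant and lose only a small power of $T$.

### A. From Turing Machines to Drum Machines

A *drum machine* has a finite control and finitely many drums. Drum $j$ has $w_j\ge1$ cells over a finite alphabet, all initially blank. At step $t=0,1,\dots$, only cell $t\bmod w_j$ of drum $j$ is *exposed*. The control reads all exposed cells, overwrites them, and changes state. The lengths $w_j$ are the machine's only input.

***Lemma 1:*** For every Turing machine $M$ and integer $k\ge1$, there is a drum machine with the following property. Given $B\ge2$ and $1\le x\le B^k$, one can compute in polynomial time drum lengths at most $4B^k$ for which, after $O(B^{k+1})$ steps, the control stays forever in a state $\sf yes$ or $\sf no$. The state is $\sf yes$ exactly when $M$ accepts $1^x$ within $B^k$ steps.

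*Proof:* We use drums of lengths $4,4B,\dots,4B^k$ as nested caches, following the idea behind oblivious simulation [3], [4]. The details are in Appendix VIII-B. ∎

### B. From Drum Machines to Countdown Games

We use the following form of the countdown games of [5]. A *game graph* is a directed multigraph whose vertices are called *states* and whose edges are called *moves*. One state is the *goal* and has no moves. Every other state is a *choice* state or a *chance* state, and each chance state has at least one move. Moves carry nonnegative integer weights, and the zero-weight moves form no cycle.

A position $(u,z)$ consists of a state and a counter. The driver selects the move at a choice state, and an opponent selects it at a chance state. The move's weight is subtracted from the counter. Play stops when the counter is negative or no move exists, so every play is finite. The driver wins if play stops at $({\rm goal},0)$. A position is *winning* if she can force a win from it.

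***Lemma 2:*** For every drum machine and integer $k\ge1$, there is a game graph with at most two moves per state, containing a state ${\sf Control}_p$ for each control state $p$, with the following property. Given $B\ge2$, drum lengths at most $4B^k$, and $H\ge B^k$, one can compute in polynomial time weights and a counter $C$, all $O(BH)$, such that $({\sf Control}_p,C)$ is winning exactly when the control is in state $p$ at step $H$.

*Proof:* See Appendix VIII-C. ∎

### C. From Countdown Games to a Street

On a two-way street, the driver can reach any customer she likes, so the network cannot enforce the rules of a game. We enforce them through revenue. We place the customers so that legal moves all earn at the same rate and every deviation earns less. Rider-I's remaining time then serves as the counter.

***Lemma 3:*** Fix a game graph with at most two moves per state, and a non-goal state $u_0$. Given weights at most $W$, where $W\ge1$, and a counter $C\ge0$, one can compute in polynomial time a street instance and a target $R$. The number of nodes depends only on the graph and $\alpha$, we have $\Delta=O(C+W)$, and the following hold.

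- (a) No relaxed policy ever earns more than $R$.
- (b) If $(u_0,C)$ is winning, some strict policy earns $R$ with probability one.
- (c) If a relaxed policy has expected revenue $R$, then $(u_0,C)$ is winning. If, moreover, $u_0$ is a choice state with two moves and only the first (resp. second) leads to a winning position, then this policy starts by driving right (resp. left).

*Proof:* See Appendix VIII-D. ∎

### D. The Lower Bound

***Theorem 2:*** Let $\varepsilon>0$, and let $A$ be a binary language that a Turing machine decides in $O(2^m)$ steps on words of length $m$. There are a constant $N$ and a polynomial-time map from words $y$ to street instances with targets $R$ such that:

- the instance has at most $N$ nodes, and $\Delta=O(2^{(1+\varepsilon)|y|})$;
- if $y\in A$, some strict policy earns $R$ with probability one;
- if $y\notin A$, every relaxed policy has expected revenue below $R$.

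*Proof:* Let $m=|y|$, and let $x$ be the integer with binary expansion $1y$. Let $M$ be a machine that recovers $y$ from $1^x$ and then decides whether $y\in A$. For a suitable constant $c_0$, it halts within $T=c_0(m+1)2^m\ge x$ steps.

Fix $k>2/\varepsilon$, and let $B\ge2$ be the least power of two with $B^k\ge T$. Apply Lemma 1. Then apply Lemma 2, with $H$ a large enough constant multiple of $B^{k+1}$. Finally apply Lemma 3 with $u_0={\sf Control}_{\sf yes}$. The game graph depends only on $M$ and $k$, and

$$\Delta=O(B^{k+2})=O(T^{1+2/k})=O(2^{(1+\varepsilon)m}).\qquad∎$$

***Theorem 3:*** For every $\varepsilon\in(0,1)$ there is a constant $N$ such that the following hold on street instances with at most $N$ nodes, for both expected and guaranteed revenue.

- (i) No Turing machine decides S-DART in $\Delta^{1-\varepsilon}L^{O(1)}$ steps.
- (ii) No Turing machine finds the first move of an optimal policy in $\Delta^{1-\varepsilon}L^{O(1)}$ steps.
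- (iii) S-DART is EXPTIME-complete.

Parts (i) and (ii), and the hardness in (iii), also hold when the optimum is taken over relaxed policies.

*Proof:* By the time hierarchy theorem [3], some binary language $A$ is decidable by a Turing machine in $O(2^m)$ steps, but by none in $O(2^m/m^2)$ steps. By Theorem 2, a machine violating (i) would decide $A$ in $2^{(1-\varepsilon^2)m}m^{O(1)}$ steps, a contradiction.

For (ii), repeat the construction with a new choice state $u_0$. It has two zero-weight moves, the first to ${\sf Control}_{\sf yes}$ and the second to ${\sf Control}_{\sf no}$. Exactly one of them leads to a winning position. By Lemma 3, the optimum is $R$ for either objective and either class of policies. Every optimal policy starts to the right if $y\in A$, and to the left otherwise. The same contradiction follows.

For (iii), padding gives an EXPTIME-complete language that is decidable in $O(2^m)$ steps. Apply Theorem 2 to it, and use Theorem 1 for membership. Take $N$ large enough for all three constructions. ∎

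## V. Discussions

### A. How Tight Is the Bound?

For guaranteed revenue, Theorems 1 and 3 use the same machine model. Thus $1$ is the least exponent of $\Delta$ that suffices for every fixed $N$.

For expected revenue, Theorem 1 counts arithmetic operations, as [1] does, while Theorem 3 counts machine steps. Exact expected values can be long numbers, so we do not claim a matching bound on bit operations for all instances. On the instances of Theorem 2, the two versions have the same answer, so $\Delta L^{O(1)}$ steps suffice there.

### B. How to Treat Other Machine Models?

Consider a deterministic random-access machine with $O(L)$-bit words and the usual instructions. A Turing machine simulates $t$ of its steps in $t^2L^{O(1)}$ steps by scanning a list of address-value pairs. Apply Theorem 3 with $2\varepsilon$ in place of $\varepsilon$. For every $\varepsilon\in(0,1/2)$ and a suitable $N$, this excludes random-access time $\Delta^{1/2-\varepsilon}L^{O(1)}$, again with no hypothesis.

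Theorem 2 also applies to randomized and quantum algorithms. If time $\Delta^{1-\varepsilon}L^{O(1)}$ were possible in such a model for every $N$, that model would decide every language of deterministic Turing time $O(2^m)$ in time $2^{(1-\varepsilon^2)m}m^{O(1)}$.

### C. How to Apply the Bound to Countdown Games?

Omitting Lemma 3 gives a result about the games of Sec. IV-B. For every $\varepsilon\in(0,1)$ there is a *fixed* game graph on which no Turing machine decides the winner in $C^{1-\varepsilon}L^{O(1)}$ steps, given the weights and the counter $C$. Backward induction with one queue per move takes $CL^{O(1)}$ steps.

### D. What Is Not Covered?

Our bounds concern exact solutions. In a negative instance, the expected revenue can be extremely close to $R$, so approximation algorithms are not excluded. The constant $N$ is large.

The construction also needs repeated pick-ups and does not apply to DART itself. With simple planning paths, DART belongs to NP, so an analogue of Theorem 3(i) for it would prove P $\ne$ NP.

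## VI. Related Work

### A. Complexity of Ride-sharing Routing

Lin, Xu, Chen and Lin [6] extend the demand-aware approach to a fleet, and their problem inherits NP-hardness from [1]. Golak and Schulz [7] show that evaluating expected revenue in a stochastic dial-a-ride problem is #P-hard. Abboud, Bringmann, Hermelin and Shabtay [2] prove under SETH that the linear dependence on the budget in restricted shortest path cannot be improved by a polynomial factor. All of these results need a conjecture to yield a time lower bound.

### B. Countdown Games and Markov Decision Processes

Jurdziński, Laroussinie and Sproston [5] introduce countdown games and prove them EXPTIME-complete. Jančar, Osička and Sawa [8] give another proof, in which the counter indexes a computation table and a player defends claims about its entries. Lemma 2 uses this idea. The table of a $T$-step computation can have $T^2$ entries, so indexing it gives an exponent of at most $1/2$. The drum simulation removes this loss.

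Haase and Kiefer [9] prove EXPTIME-completeness for cost problems in Markov decision processes. In their acyclic reduction, they reward spending so that the controller aims exactly at its budget. Lemma 3 creates a similar incentive from ordinary fares. Balaji et al. [10] prove that finding an optimal first action is EXPTIME-complete for a binary horizon. In [5] and [8]–[10], the transition graph is part of the input, and the completeness theorems do not determine the exponent.

### C. Unconditional Lower Bounds

Adachi, Iwata and Kasai [11] obtain polynomial lower bounds for pebble games from a hierarchy theorem, and we follow the same general plan. Jeż and Okhotin [12] give a fixed system of equations over sets of numbers whose least solution is EXPTIME-complete. Their equations may add two sets, whereas a countdown game only shifts a set by a constant.

## VII. Concluding Remarks

The dynamic program of [1] extends to sequential ride-sharing with an operation count linear in the deadline. We show that no exact algorithm on a deterministic multitape Turing machine achieves an exponent below $1$ on all streets of bounded size. For guaranteed revenue, this settles the exponent. It remains open whether one value of $N$ works for every $\varepsilon$, and whether the random-access bound can be raised from exponent $1/2$ to $1$.

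## VIII. Appendix

### A. Proof of Theorem 1

a) *Recursion.* For $t+F_{i,d}\le\Delta$, let $f_i(t)$ be the optimal expected future revenue when the driver is at $i$ at slot $t$ with a free seat, before she observes the demand there. Then $f_d(t)=U_{s,d}(t)$. For $i\ne d$, put

$$g_i(t)=\max\{f_j(t+\delta_{i,j}):\ (i,j)\text{ is an edge},\ t+\delta_{i,j}+F_{j,d}\le\Delta\}.$$

Serving a customer bound for $j$ in the two ways of Sec. III is worth, respectively,

$$U^{\sf NRS}_{i,j}+f_j(t+F_{i,j})\qquad\text{and}\qquad U_{s,d}(t+F_{i,d})+U_{i,j}(F_{i,d}+F_{d,j}).$$

Let $w_{i,j}(t)$ be the largest allowed value, or $g_i(t)$ if the customer is infeasible. By independence,

$$f_i(t)=(1-P_i(t))\,g_i(t)+P_i(t)\sum_jP_{i,j}(t)\,w_{i,j}(t).$$

For guaranteed revenue, replace this average by the minimum over the outcomes of positive probability.

b) *Complexity.* Fastest paths cost $O(|\mathcal V|^3)$ operations, and each slot costs $O(|\mathcal V|^2)$. If $Q$ is a common denominator of the input, then $Q^{2(\Delta-t)+1}f_i(t)$ is an integer. Exact arithmetic therefore takes exponential time.

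For guaranteed revenue on a street with at most $N$ nodes, all values have $O(L)$ bits. For each pair $(i,j)$, keep a queue that delays the values $f_j(\cdot)$ by $F_{i,j}$ slots. Two stacks implement a queue with amortized $L^{O(1)}$ steps per entry. The number of tapes depends only on $N$, and the total time is $\Delta L^{O(1)}$.

### B. Proof of Lemma 1

We may assume that $M$ repeats its configuration after halting.

a) *Timers and loops.* To measure exactly $w$ steps, the control marks a private drum of length $w$, and erases the mark when it reappears.

To repeat a task $B$ times, it places two marks in one cell of a private drum of length $B$. After each repetition, it waits for the second mark and advances it by one cell. It stops and erases the marks when they meet. This costs $O(B)$ steps per repetition.

b) *Windows.* The state of $M$ is kept in the control. For each tape and each level $0\le\ell\le k$, there is a drum of length $4B^\ell$. This drum *holds the window around $h$* if it stores each tape cell $p\in[h-2B^\ell,h+2B^\ell)$ in drum cell $p\bmod4B^\ell$. The cell under the tape head carries a flag.

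Using a timer of length $x$, the machine first writes $1^x$ and the head flags on the level-$k$ drums. These drums then hold the windows around $0$.

c) *Recursion.* Procedure ${\sf Run}(\ell)$ assumes that each level-$\ell$ drum holds the window around the current head position $h$ of its tape. It advances $M$ by $B^\ell$ steps and leaves the updated contents of the same windows on those drums. No head leaves its window in this time.

${\sf Run}(0)$ reads the four cells of each level-0 drum into the control, performs one step of $M$, and writes them back. For $\ell\ge1$, ${\sf Run}(\ell)$ repeats the following $B$ times.

1. For each tape, with current head position $h'$, copy the cells $[h'-2B^{\ell-1},h'+2B^{\ell-1})$ from level $\ell$ to level $\ell-1$.
2. Call ${\sf Run}(\ell-1)$.
3. Copy the same cells back.

We have $|h'-h|\le B^\ell-B^{\ell-1}$, so the smaller window lies inside the larger one.

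To perform either copy, wait until the flag on the level-$\ell$ drum is exposed. This happens at a step $t\equiv h'\pmod{4B^\ell}$. In step 3 the old flag is still there, because step 2 changes only lower levels. Using two timers, copy during the $4B^{\ell-1}$ steps that start at step $t+4B^\ell-2B^{\ell-1}$. Exactly the required cells are exposed on level $\ell$ during these steps. Since $4B^{\ell-1}$ divides $4B^\ell$, their places on level $\ell-1$ are exposed at the same steps. Copying back replaces the old flag by the new one.

Correctness follows by induction on $\ell$. After ${\sf Run}(k)$, the control enters $\sf yes$ or $\sf no$.

d) *Complexity.* The recursion has depth $k$, so the control and the number of drums depend only on $M$ and $k$. All lengths are at most $4B^k$. The running time $\theta_\ell$ of ${\sf Run}(\ell)$ satisfies $\theta_0=O(1)$ and $\theta_\ell\le B(\theta_{\ell-1}+O(B^\ell))$. Hence $\theta_k=O(B^{k+1})$ for fixed $k$.

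### C. Proof of Lemma 2

Put

$$J=(k+3)B,\qquad q=H+(J+1)B^{k-1}+1,\qquad a=Jq,\qquad C=a+H.$$

The counter value $a+t$ will represent step $t$. Since $H\ge B^k$, we have $C=O(BH)$.

a) *A comparison with one state.* Let $\sf Drain$ be a choice state with a zero-weight move to the goal. It also has a self-loop of weight $q-\eta$ for each $\eta\in\{0,1,B,\dots,B^{k-1}\}$. We claim that, for $-4B^k<z\le H$,

$$({\sf Drain},a+z)\text{ is winning}\iff z\le0.\tag{1}$$

If $z\le0$, expand $-z$ in the powers $1,B,\dots,B^{k-1}$, with the top coefficient below $4B$ and the others below $B$. This uses at most $J$ powers. After padding with zeros, $-z$ is a sum of exactly $J$ values $\eta$. The corresponding loops subtract exactly $a+z$.

If $0<z\le H$, then $J$ or fewer loops subtract at most $a$. More than $J$ loops subtract at least $(J+1)(q-B^{k-1})=a+H+1$. This proves (1).

b) *States for claims.* A *view* $\sigma$ consists of a control state and one exposed symbol for each drum. It determines the next control state and the symbols written. We add the following states.

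- ${\sf View}_\sigma$ is a chance state. It has a zero-weight move to ${\sf Control}_p$ for the control state $p$ of $\sigma$. For each drum $j$, it has a zero-weight move to ${\sf Cell}_{j,b}$, where $b$ is the symbol of $\sigma$ on drum $j$.
- ${\sf Control}_p$ is a choice state. It has a move of weight $1$ to each ${\sf View}_\sigma$ whose next control state is $p$. If $p$ is the initial state, it also has a move of weight $a$ to the goal.
- ${\sf Cell}_{j,b}$ is a choice state. It has a move of weight $w_j$ to each ${\sf View}_\sigma$ that writes $b$ on drum $j$. If $b$ is the blank, it also has a move of weight $w_j-1$ to $\sf Drain$.

The zero-weight moves form no cycle, and all weights are at most $a$.

c) *Correctness.* At counters below $a$, all $\sf Control$ and $\sf View$ states are losing. This follows by induction on the counter. From a $\sf Control$ state, the move to the goal makes the counter negative, and every other move reaches a $\sf View$ state with a smaller counter. From a $\sf View$ state, the opponent can move to a $\sf Control$ state.

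Now let $0\le t\le H$. We show by induction on $t$ that, at counter $a+t$, each state in b) is winning exactly when it describes step $t$ correctly.

- ${\sf Control}_p$ is winning exactly when either $t=0$ and $p$ is initial, or $t\ge1$ and the view at step $t-1$ leads to $p$.
- By (1) with $z=t-w_j+1$, ${\sf Cell}_{j,b}$ is winning exactly when either $t<w_j$ and $b$ is the blank, or $t\ge w_j$ and $b$ was written on drum $j$ at step $t-w_j$.
- ${\sf View}_\sigma$ is winning exactly when all its components are.

Taking $t=H$ gives the claim of the lemma. Finally, replace each state with more than two moves by a binary tree of states of the same type. The original weights go on the last moves, and the other moves have weight zero. The resulting graph depends only on the drum machine and $k$.

### D. Proof of Lemma 3

a) *Preparation.* Turn the goal into a choice state, and join it to a new goal by a chain of $\lceil2\alpha^2\rceil$ moves of weight $W$. Add their total weight to $C$. This preserves who wins and ensures that

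$$C\ge\alpha^2(W+1).\tag{2}$$

Number the states $1,\dots,n$ so that the goal is $1$ and zero-weight moves lead to smaller numbers. Fix an integer $K\ge2000n$ with $cK/(K+1)>\beta$, and put $\lambda=(K+1)/(K-1)$. Then $\lambda^2\le1+5/K$ and $\lambda^4\le1+11/K$.

We first use rational positions. Their denominators depend only on $K$ and $\alpha$, so scaling by a constant makes all positions and deadlines integers. Scaling multiplies all times and revenues by that constant and does not affect the argument.

b) *Sites.* A *site* of radius $r$ lies on one side of the origin. It has a *center* at distance $r$ from the origin, and an *inner stop* at distance $r/\lambda$. It may also have an *outer stop* at distance $\lambda r$. Two radii are *separated* if the larger exceeds $\lambda^2$ times the smaller.

State $u$ gets a site on the left, of radius $r_u=(K-1)u$. These radii are pairwise separated, since $1+1/n>\lambda^2$. The site has an outer stop exactly when $u$ is a choice state with two moves.

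Consider a move $e$ from $u$ to $v$ of weight $w$. Put $b_e=\lambda r_u$ if $e$ is the second move of a choice state, and $b_e=r_u$ otherwise. Define the integer

$$S_e=K^2(nw+u-v)-b_e.\tag{3}$$

The numbering gives $nw+u-v\ge1$, so $S_e\ge K^2-(K+1)n\ge K$. The move $e$ gets three *connector* sites, which have no outer stops. They lie on the right, left and right, in that order. Their radii are $\rho$, $2\rho$ and $S_e-3\rho$, for an integer $1\le\rho\le S_e/6$. These three radii are pairwise separated.

We choose $\rho$ for one move at a time, so that the new radii are also separated from all earlier ones. An earlier radius $r$ can conflict with them only if $r\le\lambda^2S_e$. In that case, $[r/\lambda^2,r\lambda^2]$ has length at most $(\lambda^4-1)S_e$, so it contains at most $12S_e/K$ integers. Thus $r$ excludes at most $36S_e/K$ values of $\rho$. There are at most $7n$ sites, and

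$$7n\cdot36S_e/K<S_e/7\le\lfloor S_e/6\rfloor.$$

Hence a valid $\rho$ exists. The excluded values form $O(n)$ explicit intervals, so it can be found in polynomial time.

All radii are now pairwise separated. In particular, no node lies between a center and its stops. Every center and stop is within $X=K^2n(W+1)$ of the origin.

c) *Rider-I and the demand.* Put

$$h(u,z)=K^2(nz+u-1)+K-1.$$

Let $s$ be the center of $u_0$. Place $d$ at the position $D$ defined by

$$(\alpha-1)D=2h(u_0,C)-(\alpha+1)r_{u_0}.$$

By (2), $2h(u_0,C)\ge2\alpha^2X>\alpha(\alpha+1)X$. Since $r_{u_0}\le X$, this gives $D>(\alpha+1)X$. Rider-I's deadline is

$$\Delta=\alpha(D+r_{u_0})=2h(u_0,C)-r_{u_0}+D=O(C+W).\tag{4}$$

Customers appear, in every slot, at the following stops and nowhere else.

- At a choice state, the inner stop represents the first move, if there is one, and the outer stop represents the second. The customer travels to the center of that move's first connector.
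- At the inner stop of a chance state, the customer travels to the center of the first connector of a uniformly random move of that state.
- At the stop of a connector, the customer travels to the center of the next connector. From the third connector, the customer travels to the center of the move's target state.
- At the inner stop of the goal, the customer travels to $d$.

Every ride crosses the origin. A customer not bound for $d$ cannot be carried through $d$, since that ride would last at least $2(D-X)>2\alpha X$. So every customer leaves no later than Rider-I.

d) *A ceiling on revenue.* Identify nodes with their positions. For a center $v$ and a stop $p$, define

$$\psi(v,p)=|v|+|p|-K|v-p|.$$

Let $\mu\ge1$ be the ratio of the larger of $|v|$ and $|p|$ to the smaller. Then

$$\psi(v,p)\le\min(|v|,|p|)\cdot\big((K+1)-\mu(K-1)\big),$$

with equality if $v$ and $p$ are on the same side. Within one site, $\mu=\lambda$. For different sites, $\mu>\lambda$ by separation. Hence $\psi(v,p)\le0$, with equality exactly when $v$ and $p$ belong to the same site.

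Consider any trip of a relaxed policy. Suppose it serves $g\ge0$ customers, the $i$-th from $p_i$ to $v_i$, and reaches $d$ at time $\tau\le\Delta$. Put $v_0=s$, so that $v_0,\dots,v_{g-1}$ are centers. The total paid distance of these customers is $Y=\sum_i(|p_i|+|v_i|)$, and

$$\tau-Y\ge\sum_{i=1}^g|v_{i-1}-p_i|+|v_g-D|.$$

It follows that

$$Y-K(\tau-Y)\le\sum_{i=1}^g\psi(v_{i-1},p_i)+\big(|v_g|-K|v_g-D|\big)-|s|\le D-|s|.\tag{5}$$

Here we use $|v_g|-K|v_g-D|\le D$, in which equality holds only for $v_g=d$.

The trip earns at most $(c+\beta)F_{s,d}-\beta\tau+cY$. By (5), this is at most

$$(c+\beta)F_{s,d}+\Big(\frac{cK}{K+1}-\beta\Big)\tau+\frac{c\,(D-|s|)}{K+1}.\tag{6}$$

Let $R$ be the value of (6) at $\tau=\Delta$. The coefficient of $\tau$ is positive, which proves (a).

The equality cases show that a trip earns $R$ exactly when it is *perfect*, meaning that:

- each $p_i$ belongs to the site of $v_{i-1}$;
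- the vehicle drives directly through $v_0,p_1,v_1,\dots,p_g,v_g$, without waiting;
- $v_g=d$ and $\tau=\Delta$.

e) *Remaining time as the counter.* A trip satisfying the first two conditions follows a sequence of moves of the game, passing through the three connectors of each. Consider a move $e$ from $u$ to $v$ of weight $w$. Driving from the center of $u$ through its stop to the origin takes $2b_e-r_u$. The three connectors take $2S_e$, measured from origin to origin. Reaching the center of $v$ takes a further $r_v$. By (3),

$$b_e+S_e=h(u,z)-h(v,z-w).$$

Starting from (4), induction now shows that the time left at the center of $u$ with counter $z$ is

$$2h(u,z)-r_u+D.$$

At the goal this equals $2K^2nz+r_1+D$, while finishing the trip takes $r_1+D$. Thus perfect trips correspond exactly to plays from $(u_0,C)$ that end at $({\rm goal},0)$.

f) *Policies and strategies.* Suppose $(u_0,C)$ is winning. At each center, let the driver go to an adjacent stop of the same site, using a winning strategy at choice states. She serves the customer there in the customer-first way. Every resulting schedule reaches $d$ at time $\Delta$, so all these customers are feasible. She meets no other customer while the seat is free. The policy is therefore strict and all its trips are perfect, which proves (b).

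Conversely, suppose a relaxed policy has expected revenue $R$. By (a), every trip of positive probability is perfect. Let $\mathcal Z$ be the set of game positions that occur on these trips. Then $\mathcal Z$ contains $(u_0,C)$, contains no negative counter, and contains the goal only with counter $0$.

Each choice position in $\mathcal Z$ has a successor in $\mathcal Z$. At a chance position, the driver must go to the inner stop and accept the customer there at once. That customer's destination is independent of the past, so every successor is in $\mathcal Z$. The driver can therefore keep any play inside $\mathcal Z$. Since plays are finite, every position in $\mathcal Z$ is winning.

In particular, the policy's first game move leads to a winning position. The inner stop of $u_0$ lies to the right of $s$, and the outer stop lies to the left. This proves (c).
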